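\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp Last-Iterate Convergence of Stochastic Heavy Ball\\ under Anisotropic Gradient Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models are usually trained by SGD with heavy-ball momentum and a decaying learning rate, and the last iterate is returned. On quadratic objectives with anisotropic gradient noise, Pan, Liu, Wang and Zhang proved that this method is accelerated. Their bound loses a factor $\ln T$ in the exponent of the bias and a factor $\ln^4T$ in the variance. We determine how much of this loss is necessary. For condition number $\kappa$, dimension $d$ and batch size $M$, an explicit schedule with constant momentum has bias $\exp(-\Omega(T/\sqrt\kappa))$ and variance $O(d\sigma^2\ln\kappa/(MT))$ once $T\gtrsim\sqrt\kappa\ln\kappa$. Conversely, no predetermined sequence of nonnegative learning rates and momentum factors avoids the factor $\ln\kappa$. The bounds agree in their leading constant: in the noise-dominated regime, the optimal worst-case excess risk is $(1+o(1))\,d\sigma^2\ln\kappa/(8MT)$ as $\kappa\to\infty$. For long horizons we also find the exact trade-off between the bias exponent and the variance. The upper bound extends to the multiplicative noise of least squares regression when $M\gtrsim\tr(\bH)/\sqrt{\mu L}$.
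\end{abstract}

\section{Introduction}

Large models are trained by minimizing an expected loss $f(\bw)=\EE_\xi[f(\bw,\xi)]$ with minibatch gradients. When batches are large, the number of sequential steps is the main cost. A common way to reduce it is to add heavy-ball (HB) momentum \citep{polyak64} to stochastic gradient descent (SGD), which gives the stochastic heavy ball (SHB) method.

On quadratics with exact gradients, momentum reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$. With single-sample gradients this gain can disappear \citep{kidambi18}. \citet{pan24} showed that large batches and a step decay schedule restore it. They assume that the single-sample noise covariance is at most $\sigma^2\bH$, where $\bH$ is the Hessian. For a fixed decay factor and $T\gtrsim\sqrt\kappa\ln^3T$, their main theorem reads
\begin{equation}\label{eq:old}
\EE[f(\bw_T)-f(\bw_*)]\lesssim \Delta\,T^2\kappa^2\exp\Big(-\Omega\Big(\frac{T}{\sqrt\kappa\,\ln T}\Big)\Big)+\frac{d\sigma^2\ln^4T}{MT},
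\end{equation}
where $\Delta$ is the initial excess risk.

The natural benchmarks are $\exp(-4T/\sqrt\kappa)$ for the bias and the statistical rate $d\sigma^2/(2MT)$ for the variance. Both gaps in \eqref{eq:old} grow without bound as training gets longer. \emph{Do these logarithms come from the analysis, from the schedule, or from the heavy-ball iteration itself?}

We show that the dependence on $\ln T$ can be removed entirely, and that a factor $\frac14\ln\kappa$ in the variance belongs to the iteration itself.

\subsection{Our Contributions}
\begin{enumerate}
\item We give a schedule for SHB with constant momentum whose bias is $\exp(-\Omega(T/\sqrt\kappa))$ and whose variance is $O(d\sigma^2\ln\kappa/(MT))$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:simple}). This improves both terms of \eqref{eq:old}, on a larger range of $T$.
\item We prove a matching lower bound for all nonnegative learning rate and momentum schedules, including those tuned to the horizon (Theorem~\ref{thm:lower}). It identifies the constant $1/8$ and, for $T\gg\kappa$, the exact bias--variance trade-off (Corollary~\ref{cor:exact}). We know of no earlier lower bound of this kind, even for plain SGD.
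\item We allow the noise to grow with the distance to the optimum, as it does in least squares regression. Acceleration and the variance constant persist above a batch size that does not depend on $T$ (Theorem~\ref{thm:mult}).
\end{enumerate}

\section{Related Work}

\paragraph{Large batch training:}
\citet{lee22} and \citet{bollapragada22} proved accelerated linear rates for minibatch HB with constant parameters on least squares; see also \citet{garg26}. The batch size $\tr(\bH)/\sqrt{\mu L}$ in Theorem~\ref{thm:mult} corresponds to the threshold that \citet{lee22} found in a high-dimensional random model. It is also consistent with the stability condition $\eta\lesssim\min\{1,M(1-\beta)\}$ of \citet{wang26} for power-law spectra. These two works treat multiplicative noise through a Volterra equation for the risk, and we use the same device.

\paragraph{SGD + learning rate schedules:}
\citet{ge19} proved the variance bound $O(d\sigma^2\ln T/T)$ for step decay. Their Proposition~3 and the Eigencurve schedule of \citet{pan22} reach $O(d\sigma^2\ln\kappa/T)$, without acceleration. The shape of our schedule (constant, then inverse time, then geometric) goes back to \citet{ge19}. The lower bounds in these papers concern particular schedules or horizon-free ones. For convex Lipschitz objectives, the last iterate loses a logarithmic factor only if the horizon is unknown \citep{jain19,kornowski26}. In our setting the loss remains when it is known. Sharp constants for SGD schedules have been found in other models: smooth convex functions with bounded variance \citep{grimmer26} and discrete features with power-law spectra \citep{colomban26}.

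\paragraph{SGD + HB + constant learning rates:}
With constant parameters the last iterate settles at a noise floor, computed for quadratics by \citet{gitman19}. Averaging the iterates removes this floor and attains $O(d\sigma^2/T)$ \citep{polyak92}, also in combination with momentum \citep{dieuleveut17,jain18,tang23}. Those methods return a different point. Theorem~\ref{thm:lower} shows that no schedule lets the last iterate of SHB match their variance in the worst case.

\paragraph{SGD + HB + learning rate schedules:}
The closest work is \citet{pan24}, whose setting we adopt. \citet{dang24} analyze a multistage SHB with stage-dependent momentum on finite sums. They obtain $\EE\|\bw_T-\bw_*\|\lesssim\exp(-T/(8\sqrt\kappa))+T^{-1/2}$, up to factors polynomial in $\kappa$ and polylogarithmic in $T$. Their result requires $T\gtrsim\kappa^{3/2}$ and a batch size that grows with $T$. They also observe that a uniform noise bound fails for least squares, which motivates Section~\ref{sec:mult}.

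\section{Main Theory}

\subsection{Problem Setup}\label{sec:setup}

We minimize
\[
f(\bw)=\tfrac12\bw^\top\bH\bw-\mathbf b^\top\bw \quad\text{on }\mathbb R^d,\qquad \mu\bI\preceq\bH\preceq L\bI,\qquad \mu>0,\quad\kappa=L/\mu\ge4 .
\]
The minimizer is $\bw_*$, the starting point $\bw_0$ is deterministic, and $\Delta=f(\bw_0)-f(\bw_*)$. A minibatch of size $M$ gives the gradient estimate $\nabla f(\bw_t)-\bn_t$. Starting from $\bv_0=\mathbf 0$, SHB iterates
\begin{equation}\label{eq:shb}
\bv_{t+1}=\beta_t\bv_t+\eta_t\big(\nabla f(\bw_t)-\bn_t\big),\qquad \bw_{t+1}=\bw_t-\bv_{t+1},
\end{equation}
and returns $\bw_T$. A \emph{schedule} is any deterministic sequence $(\eta_t,\beta_t)_{t<T}$ of nonnegative numbers. It may depend on $\mu,L,T,d,M,\sigma$ and $\Delta$.

\begin{assumption}[Centered, uncorrelated noise]\label{a:unc}
$\EE[\bn_t]=\mathbf 0$, and $\EE[\bn_s\bn_t^\top]=\mathbf 0$ for $s\ne t$.
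\end{assumption}
\begin{assumption}[Anisotropic noise]\label{a:ani}
$\EE[\bn_t\bn_t^\top]\preceq(\sigma^2/M)\,\bH$.
\end{assumption}

Both follow from the assumptions of \citet{pan24} by averaging over the minibatch.

We describe a schedule by reading it backwards. Fix a time $t\le T$, and let $h_k=\eta_{t-k}$ and $b_k=\beta_{t-k}$ for $1\le k\le t$, with $b_0=0$. Define polynomials in $\lambda$ by $p_0=1$, $q_0=0$ and
\begin{equation}\label{eq:pq}
q_k=p_{k-1}+b_{k-1}q_{k-1},\qquad z_k=\lambda h_kq_k,\qquad p_k=p_{k-1}-z_k .
\end{equation}
Taking $t=T$, the \emph{bias factor} and \emph{variance factor} of the schedule are
\[
\cB=\max_{\mu\le\lambda\le L}p_T(\lambda)^2,\qquad \cV=\max_{\mu\le\lambda\le L}\sum_{k=1}^Tz_k(\lambda)^2 .
\]
By Appendix~\ref{app:decomp}, they are the smallest constants for which
\begin{equation}\label{eq:BV}
\EE[f(\bw_T)-f(\bw_*)]\le\cB\,\Delta+\cV\,\frac{d\sigma^2}{2M}
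\end{equation}
holds for all problems satisfying Assumptions~\ref{a:unc} and~\ref{a:ani}. The statistical rate corresponds to $\cV=1/T$.

\subsection{Suboptimality of the Last Iterate}\label{sec:lower}

We first show what no schedule can do. Let $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

\begin{theorem}\label{thm:lower}
Every schedule has $\cB\ge\varrho^{2T}$. If $\cB<1/4$, and $N_\cB$ is defined by $\cB=\varrho^{2N_\cB}$, then
\begin{equation}\label{eq:lower}
\cV\ge\frac{\ln\kappa-4}{4\min\{T,\;T-N_\cB+\kappa+1\}} .
\end{equation}
In particular, for every schedule and all $d,M,\sigma,\Delta$, there is a problem with i.i.d.\ Gaussian noise satisfying Assumptions~\ref{a:unc} and~\ref{a:ani} on which
\[
\EE[f(\bw_T)-f(\bw_*)]\ge\min\Big\{\frac\Delta4,\ \frac{d\sigma^2(\ln\kappa-4)}{8MT}\Big\}.
\]
\end{theorem}

The bound $\cB\ge\varrho^{2T}$ is the classical Chebyshev bound; the new statement is \eqref{eq:lower}. It requires no monotonicity and no upper bound on $\eta_t$ or $\beta_t$, so it covers SGD, warm-up, cyclic schedules and momentum restarts. The hard Hessian is $\lambda\bI$ for some $\lambda\in[\mu,L]$. If $\mu$ and $L$ must be eigenvalues, reserve one coordinate for each, which replaces $d$ by $d-2$.

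The proof, in Appendix~\ref{app:lower}, views $p_0,\dots,p_T$ as a path in $L^2([\mu,L],d\lambda/\lambda)$. The squared step lengths of this path sum to at most $\cV\ln\kappa$. Each $p_k$ has only positive real roots, and this forces the path to have length at least about $\frac12\ln\kappa$. The Cauchy--Schwarz inequality then gives the bound.

\subsection{Sharp Acceleration with Stochastic Heavy Ball}\label{sec:upper}

The lower bound is attained with constant momentum. The learning rate stays constant for $N$ steps and then decays for $K$ steps.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,\frac12]$, $\eps=\delta^3/20$ and $\Lambda=\ln(1+\kappa/\eps^2)$. Let $T=N+K$ with $N\ge1$, and choose
\begin{enumerate}
\item momentum and initial learning rate
\[
\beta_t\equiv\beta=(1-\omega)^2,\qquad\bar\eta=\frac{\omega^2}{\mu},\qquad\text{where }\ \omega=\frac{2(1-\delta)}{\sqrt\kappa+1};
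\]
\item decay length and decay rate
\[
K\ge60\,\delta^{-3}\sqrt\kappa\,\Lambda,\qquad r=e^{\Lambda/K}-1;
\]
\item learning rates
\begin{equation}\label{eq:schedule}
\eta_t=\bar\eta\quad(0\le t<N),\qquad \frac1{\eta_t}=\frac{1+r}{\eta_{t-1}}+\frac{\eps\omega}{\bar\eta}\quad(N\le t<T).
\end{equation}
\end{enumerate}
Then $\cB\le N^2e^{-2\omega N}$ and $\cV\le(1+\delta)\Lambda/(4K)$. Hence, under Assumptions~\ref{a:unc} and~\ref{a:ani},
\[
\EE[f(\bw_T)-f(\bw_*)]\le\Delta\,N^2\exp\Big(-\frac{4(1-\delta)N}{\sqrt\kappa+1}\Big)+(1+\delta)\,\frac{d\sigma^2\Lambda}{8MK}.
\]
\end{theorem}

The schedule does not use $\sigma$, $\Delta$, $d$ or $M$. It is an instance of Algorithm~1 of \citet{pan24} with stages of length one. The choice $\delta=1/2$, $N=\lfloor T/2\rfloor$ gives a simpler statement.

\begin{corollary}\label{cor:simple}
If $T\ge960\sqrt\kappa\,(\ln\kappa+11)$, this choice satisfies
\[
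\EE[f(\bw_T)-f(\bw_*)]\le\Delta\exp\Big(-\frac{T}{2\sqrt\kappa}\Big)+\frac{3\,d\sigma^2(\ln\kappa+11)}{8MT}.
\]
\end{corollary}

The table compares the orders of the bounds. The first row is for a fixed decay factor $C$; their variance bound contains a factor $C^2$ if $C$ is allowed to grow.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & Horizon & Bias exponent & Variance $\times\,MT/(d\sigma^2)$\\
\midrule
\citet{pan24} & $T\gtrsim\sqrt\kappa\ln^3T$ & $T/(\sqrt\kappa\ln T)$ & $\ln^4T$\\
Corollary~\ref{cor:simple} & $T\gtrsim\sqrt\kappa\ln\kappa$ & $T/\sqrt\kappa$ & $\ln\kappa$\\
Limit set by Theorem~\ref{thm:lower} & $T\gtrsim\sqrt\kappa$ & $T/\sqrt\kappa$ & $\ln\kappa$\\
\bottomrule
\end{tabular}
\end{center}

For small $\delta$ the constants match as well.

\begin{corollary}\label{cor:exact}
Consider any sequence of parameters with $\kappa\to\infty$.
\begin{enumerate}
\item[(i)] Suppose that $T/(\sqrt\kappa\ln\kappa)\to\infty$, and that $s=\Delta MT/(d\sigma^2\ln\kappa)$ satisfies $s\ge1$ and $\ln s=o(T/\sqrt\kappa)$. Then
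\[
\inf_{\text{schedules}}\ \sup_{\text{problems}}\ \EE[f(\bw_T)-f(\bw_*)]=(1+o(1))\,\frac{d\sigma^2\ln\kappa}{8MT},
\]
where the supremum is over all problems with these parameters that satisfy Assumptions~\ref{a:unc} and~\ref{a:ani}.
\item[(ii)] Suppose that $T/\kappa\to\infty$, and fix $\tau\in(0,1)$. Then
\[
\inf\big\{\cV:\ \cB\le e^{-4\tau T/\sqrt\kappa}\big\}=(1+o(1))\,\frac{\ln\kappa}{4(1-\tau)T}.
\]
\end{enumerate}
\end{corollary}

By (ii), obtaining a fraction $\tau$ of the optimal deterministic exponent leaves exactly a fraction $1-\tau$ of the horizon for reducing the variance. In both regimes, varying the momentum gains nothing to leading order.

The proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:upper}. \citet{pan24} bound the contribution of each noise vector separately, through norms of products of $2\times2$ matrices. We instead evaluate the whole sum $\sum_kz_k^2$ with three summations by parts. They show that it is at most about $r/4$ for every eigenvalue, with no distinction between real and complex characteristic roots. The last term in \eqref{eq:schedule} moves the learning rate quickly through the values that are too large for every eigenvalue. This is why $rK$ can be about $\ln\kappa$ rather than $\ln T$.

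\subsection{Acceleration under Multiplicative Noise}\label{sec:mult}

Write $\|\mathbf u\|_\bH^2=\mathbf u^\top\bH\mathbf u$. We now weaken Assumption~\ref{a:ani}.

\begin{assumption}[Anisotropic noise with growth]\label{a:mult}
For some $\alpha>0$,
\[
\EE[\bn_t\bn_t^\top]\preceq\frac{\sigma^2+\alpha\,\EE\|\bw_t-\bw_*\|_\bH^2}{M}\,\bH .
\]
\end{assumption}

Consider least squares with fresh samples $y=\langle\bw_*,\bx\rangle+\chi$ and $\bH=\EE[\bx\bx^\top]$. Assumptions~\ref{a:unc} and~\ref{a:mult} hold whenever $\EE[\chi\mid\bx]=0$, $\EE[\chi^2\bx\bx^\top]\preceq\sigma^2\bH$ and $\EE[\langle\mathbf u,\bx\rangle^2\bx\bx^\top]\preceq\alpha\|\mathbf u\|_\bH^2\bH$ for all $\mathbf u$. Centered Gaussian features have $\alpha=3$. The iterates need not lie in a compact set.

\begin{theorem}\label{thm:mult}
There is an absolute constant $C_0$ with the following property. If Assumptions~\ref{a:unc} and~\ref{a:mult} hold and $M\ge C_0\delta^{-4}\alpha\tr(\bH)/\sqrt{\mu L}$, then the schedule of Theorem~\ref{thm:main} satisfies
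\[
\EE[f(\bw_T)-f(\bw_*)]\le\frac{150\,\kappa^{3/2}}{\delta^3}\,\Delta\exp\Big(-\frac{4(1-\delta)^2N}{\sqrt\kappa+1}\Big)+(1+\delta)^2\,\frac{d\sigma^2\Lambda}{8MK}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:mult}. Assumption~\ref{a:ani} implies Assumption~\ref{a:mult}, so the lower bound applies to this larger class too.

\section{Conclusion}

The last iterate of SHB can be fully accelerated while its variance exceeds the statistical rate by a factor of order $\ln\kappa$. The optimal factor is asymptotically $\frac14\ln\kappa$, and constant momentum attains it. Our schedule needs $\mu$, $L$ and $T$, and we have not optimized the constants in the conditions on $K$ and $M$. The lower bound concerns predetermined nonnegative schedules with a fixed batch size. The optimal rate for $\sqrt\kappa\lesssim T\lesssim\sqrt\kappa\ln\kappa$, the exact trade-off for $T\lesssim\kappa$, and non-quadratic objectives are not settled here.

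\appendix

\section{Proof for Section~\ref{sec:setup}: Bias Variance Decomposition}\label{app:decomp}

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\bH$. Let $x_{t,j}$ and $\xi_{t,j}$ be the coordinates of $\bw_t-\bw_*$ and $\bn_t$ in an orthonormal eigenbasis. Put
\[
R_t=\EE\|\bw_t-\bw_*\|_\bH^2=2\,\EE[f(\bw_t)-f(\bw_*)].
\]
The next lemma is the usual decomposition, written with the adjoint recursion \eqref{eq:pq}.

\begin{lemma}[Decomposition]\label{lem:decomp}
Under Assumption~\ref{a:unc}, the polynomials \eqref{eq:pq} for time $t$ satisfy
\begin{equation}\label{eq:decomp}
R_t=\sum_{j=1}^d\Big[p_t(\lambda_j)^2\lambda_jx_{0,j}^2+\sum_{k=1}^tz_k(\lambda_j)^2\,\frac{\EE\,\xi_{t-k,j}^2}{\lambda_j}\Big].
\end{equation}
\end{lemma}
\begin{proof}
Drop the index $j$. With $u_0=0$, the update \eqref{eq:shb} reads $u_{s+1}=\beta_su_s-\eta_s\lambda x_s+\eta_s\xi_s$ and $x_{s+1}=x_s+u_{s+1}$. For $s=t-k$,
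\[
p_{k-1}x_{s+1}+b_{k-1}q_{k-1}u_{s+1}=p_{k-1}x_s+q_ku_{s+1}=p_kx_s+b_kq_ku_s+h_kq_k\xi_s .
\]
Telescoping over $k=1,\dots,t$ gives $x_t=p_tx_0+\sum_kh_kq_k\xi_{t-k}$. Square, multiply by $\lambda$ and take expectations. The cross terms vanish by Assumption~\ref{a:unc}.
\end{proof}

Assumption~\ref{a:ani} gives $\EE\,\xi_{t,j}^2\le\sigma^2\lambda_j/M$, which proves \eqref{eq:BV}. Conversely, take $\bH=\lambda\bI$ and i.i.d.\ noise $\bn_t\sim\mathcal N(\mathbf 0,\sigma^2\bH/M)$. Then
\begin{equation}\label{eq:attain}
\EE[f(\bw_T)-f(\bw_*)]=p_T(\lambda)^2\Delta+\frac{d\sigma^2}{2M}\sum_{k=1}^Tz_k(\lambda)^2 ,
\end{equation}
so neither constant in \eqref{eq:BV} can be reduced.

\section{Proof for Section~\ref{sec:lower}: Suboptimality of the Last Iterate}\label{app:lower}

Here $t=T$. The numbers $\cB>0$ and $\cV$ are continuous functions of the schedule, so it suffices to treat schedules with all $\eta_t>0$. We locate the roots of $p_k$, relate them first to the bias and then to the variance, and combine the two relations.

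\subsection{Locating the Roots}

\begin{lemma}[Interlacing]\label{lem:roots}
We have $p_k(\lambda)=\prod_{i=1}^k(1-\lambda/\nu_{k,i})$ with $0<\nu_{k,1}\le\dots\le\nu_{k,k}$. Moreover, $\nu_{k+1,i}\le\nu_{k,i}\le\nu_{k+1,i+1}$.
\end{lemma}
\begin{proof}
This is the standard argument for three-term recurrences. Let $c_0=0$ and $c_k=b_kh_{k+1}/h_k\ge0$. By \eqref{eq:pq},
\[
p_{k+1}=(1+c_k-\lambda h_{k+1})p_k-c_kp_{k-1}.
\]
Let $\mathbf D_k=\operatorname{diag}(h_1,\dots,h_k)$. Let $\mathbf A_k$ be symmetric and tridiagonal, with diagonal $1+c_0,\dots,1+c_{k-1}$ and off-diagonal $\sqrt{c_1},\dots,\sqrt{c_{k-1}}$. Expansion along the last row shows that $p_k(\lambda)=\det(\mathbf A_k-\lambda\mathbf D_k)$.

The leading principal minors of $\mathbf A_k$ are $p_i(0)=1$, so $\mathbf A_k\succ0$. The roots of $p_k$ are thus the eigenvalues of the positive definite matrix $\mathbf D_k^{-1/2}\mathbf A_k\mathbf D_k^{-1/2}$. This matrix is a principal submatrix of the one for $k+1$, and Cauchy's interlacing theorem applies.
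\end{proof}

Define $S_k=\sum_{i=1}^k1/\nu_{k,i}$, with $S_0=0$.

\subsection{Bounding the Bias with $S_k$}

We use the elementary bounds $2/\sqrt\kappa\le\ln(1/\varrho)\le2/(\sqrt\kappa-1)$.

\begin{lemma}[Refined Chebyshev bound]\label{lem:cheb}
For $0\le k\le T$, we have $\sqrt\cB\ge\varrho^{\,T-k+2LS_k}$.
\end{lemma}
\begin{proof}
We adapt the classical proof of the Bernstein--Walsh inequality. The map
\[
\lambda(\zeta)=\frac{L+\mu}2-\frac{L-\mu}4\,(\zeta+\zeta^{-1})
\]
sends the unit circle onto $[\mu,L]$, and $\lambda(\varrho)=0$. Let $\mathsf P$ be the image under this map of the Poisson measure of the circle at the point $\varrho$. The Poisson mean of $\operatorname{Re}\zeta$ is $\varrho$, so
\[
\int\lambda\,d\mathsf P=\frac{L+\mu}2-\frac{L-\mu}2\,\varrho=\sqrt{\mu L}.
\]

For $\nu>0$ put $I(\nu)=\int\ln|1-\lambda/\nu|\,d\mathsf P$. The function $\zeta(1-\lambda(\zeta)/\nu)$ is a polynomial in $\zeta$ that equals $\varrho$ at $\zeta=\varrho$. The logarithm of its modulus is subharmonic, so $I(\nu)\ge\ln\varrho$. If $\nu\ge2L$, the inequality $\ln(1-x)\ge-2x$ on $[0,\frac12]$ also gives $I(\nu)\ge-2\sqrt{\mu L}/\nu\ge(L/\nu)\ln\varrho$. Hence, for all $\nu>0$,
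\[
I(\nu)\ge\min\{1,2L/\nu\}\,\ln\varrho .
\]
By Lemma~\ref{lem:roots}, $\nu_{T,T-k+i}\ge\nu_{k,i}$ for $1\le i\le k$. Therefore $\sum_{i=1}^T\min\{1,2L/\nu_{T,i}\}\le T-k+2LS_k$, and
\[
\ln\sqrt\cB\ge\int\ln|p_T|\,d\mathsf P=\sum_{i=1}^TI(\nu_{T,i})\ge(T-k+2LS_k)\ln\varrho.\qedhere
\]
\end{proof}

\subsection{Bounding the Variance with $S_k$}

\begin{lemma}[Path length]\label{lem:path}
If $\cV\ln\kappa\le3/4$ and $S_n\ge1/(2\mu)$ for some $n\le T$, then $\ln\kappa-2\le2\sqrt{n\cV\ln\kappa}$.
\end{lemma}
\begin{proof}
For $\lambda\ge0$, let $F_k(\lambda)=\prod_i(1-\lambda/\nu_{k,i})_+$. This is $p_k$ cut off at its first root. Define
\[
m_k=\mu+\int_\mu^LF_k^2\,d\lambda,\qquad e_k=\Big(\int_\mu^Lz_k^2\,\frac{d\lambda}\lambda\Big)^{1/2}.
\]
Then $\sum_ke_k^2\le\cV\ln\kappa\le3/4$ and $m_0=L$. Since $F_n\le e^{-\lambda S_n}$, we also have $m_n\le\mu+1/(2S_n)\le2\mu$.

\emph{Step 1: $|F_{k-1}-F_k|\le|z_k|$.} Set $\nu_{0,1}=\infty$. For $\lambda\le\nu_{k,1}$ the two sides are equal, and for $\lambda\ge\nu_{k-1,1}$ the left side is zero. For $\lambda$ strictly in between, exactly one root of $p_k$ is at most $\lambda$, by interlacing. Thus $p_k<0=F_k<F_{k-1}=p_{k-1}$ there.

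\emph{Step 2: $\int_\mu^L\lambda F_k^2\,d\lambda\le m_k^2$.} For $x,y\ge0$ we have $(1-x-y)_+\le(1-x)_+(1-y)_+$. So $G=F_k^2\mathbf 1_{[0,L]}$ satisfies $G(x+y)\le G(x)G(y)$. Integrating over $x,y\ge0$ and using $G\le1$ gives
\[
\int_0^\infty\lambda\,G(\lambda)\,d\lambda\le\Big(\int_0^\infty G(\lambda)\,d\lambda\Big)^2\le m_k^2 .
\]
The first inequality is the moment bound for ``new better than used'' distributions in reliability theory \citep{barlow75}.

\emph{Step 3.} By the two previous steps and Cauchy--Schwarz,
\[
m_{k-1}-m_k\le\int_\mu^L|z_k|\,(F_{k-1}+F_k)\,d\lambda\le e_k\,(m_{k-1}+m_k).
\]
Hence $m_{k-1}/m_k\le(1+e_k)/(1-e_k)$. The function $x^{-2}\big(\ln\frac{1+x}{1-x}-2x\big)$ has a power series with nonnegative coefficients, and its value at $x=\sqrt3/2$ is $1.20\ldots<4/3$. So $\ln(m_{k-1}/m_k)\le2e_k+\frac43e_k^2$. Summing over $k\le n$,
\[
\ln\frac\kappa2\le\ln\frac{m_0}{m_n}\le2\sum_{k\le n}e_k+1\le2\sqrt{n\cV\ln\kappa}+1.\qedhere
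\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Lemma~\ref{lem:cheb} with $k=0$ gives $\cB\ge\varrho^{2T}$, that is, $N_\cB\le T$. Now let $\cB<1/4$ and $T_*=\min\{T,\,T-N_\cB+\kappa+1\}$. We may assume that $u=\ln\kappa-4$ is positive.

\textbf{Case 1: $\cV\ln\kappa\le3/4$.} If $\mu S_T<1/2$, then $p_T(\mu)\ge1-\mu S_T>1/2$, which contradicts $\cB<1/4$. So there is a first index $n\in\{1,\dots,T\}$ with $S_n\ge1/(2\mu)$. Lemma~\ref{lem:cheb} with $k=n-1$ gives $N_\cB\le T-n+1+\kappa$, and hence $n\le T_*$. By Lemma~\ref{lem:path},
\[
\cV\ge\frac{(\ln\kappa-2)^2}{4T_*\ln\kappa}\ge\frac{\ln\kappa-4}{4T_*}.
\]

\textbf{Case 2: $\cV\ln\kappa>3/4$.} From $\varrho^T<1/2$ we get $T\ge(\sqrt\kappa-1)/3$. Since $N_\cB\le T$, also $T_*\ge(\sqrt\kappa-1)/3$. Next, $\sqrt\kappa=e^2e^{u/2}\ge7(1+\frac u2+\frac{u^2}8+\frac{u^3}{48})$, so
\[
\sqrt\kappa-1-u(u+4)\ge6-\frac u2-\frac{u^2}8+\frac{7u^3}{48}>0 .
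\]
Indeed, the negative terms are dominated by the constant for $u\le4$ and by the cubic term for $u\ge4$. Thus $T_*\ge u\ln\kappa/3$, and $u/(4T_*)\le3/(4\ln\kappa)<\cV$.

This proves \eqref{eq:lower}. For the last claim, apply \eqref{eq:attain} with $\lambda$ attaining $\cB$ if $\cB\ge1/4$, and with $\lambda$ attaining $\cV$ otherwise. \qed

\section{Proof for Section~\ref{sec:upper}: Sharp Acceleration with Stochastic Heavy Ball}\label{app:upper}

We first bound the variance and then bound the bias by the variance. We do so at every time $1\le t\le T$, because Appendix~\ref{app:mult} needs the intermediate iterates.

\subsection{Key Properties of the Schedule}

Fix $\lambda\in[\mu,L]$, and write $\gamma=1-\beta=\omega(2-\omega)$, $A=2(1+\beta)$ and $\bar a=\lambda\bar\eta$. We have $\eps\le1/160$ and
\begin{equation}\label{eq:facts}
\begin{gathered}
\frac2{3\sqrt\kappa}\le\omega\le\min\Big\{\frac23,\frac2{\sqrt\kappa}\Big\},\qquad\omega\le\gamma\le2\omega,\qquad r\le\eps\omega,\\
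\omega^2\le\bar a\le(1-\delta)(2-\omega)^2\le(1-\delta)A .
\end{gathered}
\end{equation}
The bound on $r$ follows from $\Lambda/K\le\eps/(3\sqrt\kappa)\le\eps\omega/2$ and $e^x-1\le2x$ on $[0,1]$. The upper bounds on $\bar a$ follow from $\sqrt{\bar a}\le\omega\sqrt\kappa=2(1-\delta)-\omega\le(1-\delta)(2-\omega)$ and $(2-\omega)^2=(1+\sqrt\beta)^2\le A$.

Fix $t$ and let $J=\max\{t-N,0\}$. Then $h_k=\bar\eta$ for $J<k\le t$. Extend \eqref{eq:pq} to all $k>t$ with $h_k=\bar\eta$ and $b_k=\beta$. Put $a_k=\lambda h_k$ and $g_k=a_{k+1}/a_k$. By \eqref{eq:schedule},
\[
g_k=1+r+\eps\omega\,a_{k+1}/\bar a\quad(1\le k\le J),\qquad g_k=1\quad(k>J).
\]
So $a_k$ is nondecreasing and equals $\bar a$ for $k>J$. With \eqref{eq:facts}, this gives for all $k\ge1$
\begin{equation}\label{eq:g}
0\le g_k-1\le2\eps\omega,\qquad|g_k-1-r|\le\eps\omega\,\frac{a_{k+1}}{\bar a}\le\eps\sqrt{a_{k+1}} .
\end{equation}
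The recursion \eqref{eq:pq} yields
\begin{equation}\label{eq:z}
a_1p_0=z_1,\qquad a_{k+1}p_k=z_{k+1}-\beta g_kz_k\quad(k\ge1).
\end{equation}

For $k>J$, this becomes $p_{k+1}=(1+\beta-\bar a)p_k-\beta p_{k-1}$. By \eqref{eq:facts}, $(1-\sqrt\beta)^2\le\bar a\le(1+\sqrt\beta)^2$, so $1+\beta-\bar a=2\sqrt\beta\cos\varphi$ for some real $\varphi$. Therefore both sequences $y_n=\beta^{-n/2}p_{J+n}$ and $y_n=\beta^{-n/2}z_{J+1+n}$, $n\ge0$, solve
\begin{equation}\label{eq:osc}
y_{n+1}=2\cos\varphi\;y_n-y_{n-1}\qquad(n\ge1).
\end{equation}

\begin{lemma}[Oscillating sequences]\label{lem:osc}
A solution of \eqref{eq:osc} satisfies $|y_n|\le n(|y_0|+|y_1|)$ for $n\ge1$. For $i\ge0$ and $m\ge1$, the subsequence $(y_{i+jm})_{j\ge0}$ solves \eqref{eq:osc} with $m\varphi$ in place of $\varphi$.
\end{lemma}
\begin{proof}
If $\sin\varphi\ne0$, then $y_n=\big(y_1\sin n\varphi-y_0\sin(n-1)\varphi\big)/\sin\varphi$. The claims follow from $|\sin n\varphi|\le n|\sin\varphi|$ and the addition formula. The remaining case follows by continuity.
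\end{proof}

In particular $p_k$, $z_k$ and $q_k=z_k/a_k$ decay geometrically, so all series below converge absolutely.

\subsection{Bounding the Variance}

Define
\[
V=\sum_{k\ge1}z_k^2,\qquad X=\sum_{k\ge0}a_{k+1}p_k^2,\qquad Y=\sum_{k\ge0}a_{k+1}^2p_k^2 .
\]

\begin{lemma}[Bounding $X$ and $Y$ with $V$]\label{lem:XY}
$X\le(1+\eps)\gamma/2+2V$ and $Y\le6\bar aV$.
\end{lemma}
\begin{proof}
Since $z_k=p_{k-1}-p_k$, we have $2p_{k-1}z_k=p_{k-1}^2-p_k^2+z_k^2$ and $2p_kz_k=p_{k-1}^2-p_k^2-z_k^2$. Hence $\sum_{k\ge1}p_{k-1}z_k=(1+V)/2$ and $\sum_{k\ge1}p_kz_k=(1-V)/2$. Multiply \eqref{eq:z} by $p_k$ and sum over $k\ge0$:
\[
X=\frac{1+V}2-\beta(1+r)\,\frac{1-V}2-\beta\sum_{k\ge1}(g_k-1-r)\,p_kz_k .
\]
We have $\beta\le\beta(1+r)\le1$. By \eqref{eq:g}, the last sum has absolute value at most $\eps\sqrt{XV}\le\eps(X+V)/2$. So $(1-\eps/2)X\le\gamma/2+(1+\eps/2)V$, which gives the first claim.

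Next, multiply \eqref{eq:z} by $a_{k+1}p_k$ and sum. Using $a_kp_{k-1}=a_kz_k+a_{k+1}p_k/g_k$,
\[
Y=\sum_{k\ge1}z_k\,(a_kp_{k-1}-\beta g_ka_{k+1}p_k)=\sum_{k\ge1}a_kz_k^2+\sum_{k\ge1}(g_k^{-1}-\beta g_k)\,z_k\,a_{k+1}p_k .
\]
By \eqref{eq:g}, $\gamma\ge g_k^{-1}-\beta g_k\ge\gamma-2(g_k-1)\ge0$. Hence
\[
Y\le\bar aV+\gamma\sqrt{VY}\le\bar aV+\gamma^2V/2+Y/2 .
\]
Finally, $\gamma^2\le4\omega^2\le4\bar a$.
\end{proof}

\begin{lemma}[Variance]\label{lem:var}
For every $t$, we have $V\le\bar a/(\delta\omega)$. For $t=T$, we have $V\le(1+\delta)\Lambda/(4K)\le\eps\omega/2$.
\end{lemma}
\begin{proof}
\emph{Step 1: an energy identity.} Let $c=2\beta/(1+\beta)\le1$ and
\[
W_k=p_{k-1}^2+c\,a_kq_{k-1}q_k,\qquad W_k'=p_k^2+c\,a_kq_kq_{k+1}.
\]
Up to scale, this is the quadratic form given by the stationary covariance of SHB with constant learning rate $h_k$. By \eqref{eq:pq},
\[
\beta(q_{k+1}-q_{k-1})=p_{k-1}+\beta p_k-(1-\beta^2)q_k .
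\]
Using $z_k=p_{k-1}-p_k=a_kq_k$, we obtain
\[
W_k-W_k'=z_k\big[p_{k-1}+p_k-c\,(q_{k+1}-q_{k-1})\big]=z_k\Big[2\gamma q_k-\frac{\gamma z_k}{1+\beta}\Big]=2\gamma z_kq_k\Big(1-\frac{a_k}A\Big).
\]
Put $\phi_k=(1-a_k/A)^{-1}$ and $\psi_k=a_k\phi_k$. Both sequences are nondecreasing, and $1\le\phi_k\le1/\delta$ by \eqref{eq:facts}. We have shown that $2\gamma z_k^2=\psi_k(W_k-W_k')$. Sum over $k$, pair $W_k'$ with $W_{k+1}$, and use $W_1=1$:
\begin{equation}\label{eq:energy}
2\gamma V=\psi_1+\sum_{k\ge1}(\psi_{k+1}-\psi_k)\,p_k^2+c\sum_{k\ge1}(a_{k+1}\psi_{k+1}-a_k\psi_k)\,q_kq_{k+1}.
\end{equation}

\emph{Step 2: the first sum.} We have $\psi_{k+1}-\psi_k=(a_{k+1}-a_k)\phi_k\phi_{k+1}$. Also,
\[
\phi_{k+1}^2-1\le\frac{2a_{k+1}}A\,\phi_{k+1}^2\le\frac{2a_{k+1}}{\delta^2\bar a}.
\]
With \eqref{eq:g} and $r\le\eps\omega$, this gives
\[
\psi_{k+1}-\psi_k\le\Big(ra_{k+1}+\frac{\eps\omega\,a_{k+1}^2}{\bar a}\Big)\phi_{k+1}^2\le ra_{k+1}+\frac{3\eps\omega}{\delta^2\bar a}\,a_{k+1}^2 .
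\]
By Lemma~\ref{lem:XY}, the first sum in \eqref{eq:energy} is at most
\[
rX+\frac{3\eps\omega}{\delta^2\bar a}\,Y\le\frac{(1+\eps)r\gamma}2+2rV+\frac{18\eps\omega}{\delta^2}\,V\le\frac{(1+\eps)r\gamma}2+\frac{20\eps\omega}{\delta^2}\,V .
\]

\emph{Step 3: the second sum.} Since $a_{k+1}-a_k\le2\eps\omega a_k$,
\[
0\le a_{k+1}\psi_{k+1}-a_k\psi_k=(a_{k+1}-a_k)\psi_{k+1}+a_k(\psi_{k+1}-\psi_k)\le\frac{4\eps\omega}{\delta^2}\,a_ka_{k+1}.
\]
So the last term of \eqref{eq:energy} is at most $4\eps\omega\delta^{-2}\sum_k|z_kz_{k+1}|\le4\eps\omega\delta^{-2}V$.

\emph{Step 4: conclusion.} Insert these bounds and $\psi_1\le a_1/\delta$ into \eqref{eq:energy}, and divide by $2\gamma$. As $\omega\le\gamma$ and $12\eps/\delta^2=3\delta/5$,
\begin{equation}\label{eq:master}
\Big(1-\frac{3\delta}5\Big)V\le(1+\eps)\frac r4+\frac{a_1}{2\delta\omega}.
\end{equation}
For any $t$ we have $a_1\le\bar a$, $r\le\eps\bar a/\omega$ and $1-3\delta/5\ge0.7$. These give $V\le\bar a/(\delta\omega)$.

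Now let $t=T$. Solving \eqref{eq:schedule} and using $(1+r)^K=1+\kappa/\eps^2$,
\[
\frac{\bar\eta}{\eta_{T-1}}=(1+r)^K+\frac{\eps\omega}r\big((1+r)^K-1\big)\ge\frac{\omega\kappa}{\eps r}.
\]
Since $L\bar\eta=\omega^2\kappa$, it follows that $a_1\le L\eta_{T-1}\le\eps\omega r$. The right side of \eqref{eq:master} is then at most
\[
\Big(1+\eps+\frac{2\eps}\delta\Big)\frac r4\le\Big(1+\frac\delta{16}\Big)\frac r4 .
\]
Moreover $r\le(1+r)\ln(1+r)\le(1+\delta/80)\Lambda/K$. For $\delta\le1/2$,
\[
\Big(1+\frac\delta{16}\Big)\Big(1+\frac\delta{80}\Big)\le1+\frac\delta{10}\le(1+\delta)\Big(1-\frac{3\delta}5\Big).
\]
Thus $V\le(1+\delta)\Lambda/(4K)$. This is at most $\eps\omega/2$ because $\Lambda/K\le\eps\omega/2$.
\end{proof}

\subsection{Bounding the Bias with the Variance}

\begin{lemma}[Bias]\label{lem:bias}
With $n=\min\{t,N\}$, we have $p_t^2\le80\,n^2\beta^n\,V/\sqrt{\bar a}$.
\end{lemma}
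\begin{proof}
For $k\ge J$ we have $a_{k+1}=\bar a$, so $\sum_{k\ge J}p_k^2\le Y/\bar a^2\le6V/\bar a$. For $m\ge J$, Cauchy--Schwarz gives
\[
p_m^2=\sum_{k>m}z_k\,(p_{k-1}+p_k)\le2\sqrt V\sqrt{6V/\bar a}\le5V/\sqrt{\bar a}.
\]
Since $t=J+n$ and $\beta^{-1/2}\le3$, Lemma~\ref{lem:osc} yields
\[
|p_t|\le n\beta^{n/2}\big(|p_J|+3|p_{J+1}|\big)\le4n\beta^{n/2}\big(5V/\sqrt{\bar a}\big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $t=T$. For every $\lambda\in[\mu,L]$, Lemma~\ref{lem:var} gives $\sum_{k\le T}z_k^2\le V\le(1+\delta)\Lambda/(4K)$ and $V/\sqrt{\bar a}\le\eps/2\le1/320$. Lemma~\ref{lem:bias} then gives $p_T^2\le N^2\beta^N\le N^2e^{-2\omega N}$. Now apply \eqref{eq:BV}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
For $\delta=1/2$ we have $\Lambda=\ln(1+25600\kappa)\le\ln\kappa+11$. Hence $K\ge T/2\ge480\sqrt\kappa\Lambda$, as required, and the variance term has the stated bound. Let $x=T/\sqrt\kappa$. Since $2N\ge T-1$ and $\omega\ge2/(3\sqrt\kappa)$,
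\[
\ln\cB\le\ln\kappa+2\ln x+\frac13-\frac{2x}3\le-\frac x2 .
\]
The last step uses $x\ge960(\ln\kappa+11)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
In both parts $T/(\sqrt\kappa\ln\kappa)\to\infty$, so $\ln T=o(T/\sqrt\kappa)$. For fixed $\delta$ we have $\Lambda=(1+o(1))\ln\kappa$. The condition on $K$ eventually holds whenever $K/T$ is bounded away from zero.

(i) The lower bound follows from Theorem~\ref{thm:lower} and $s\ge1$. For the upper bound, fix $\delta$ and take $N=\lceil\delta T\rceil$. The bias term, divided by $d\sigma^2\ln\kappa/(MT)$, is at most $sT^2e^{-2\omega\delta T}$, which tends to zero. The variance term, divided by the same quantity, tends to $\frac{1+\delta}{8(1-\delta)}$. Let $\delta\to0$.

(ii) Since $\ln(1/\varrho)=(2+o(1))/\sqrt\kappa$, the constraint implies $N_\cB\ge(\tau-o(1))T$ and, eventually, $\cB<1/4$. The lower bound follows from \eqref{eq:lower} and $\kappa=o(T)$. For the upper bound, fix $\delta<(1-\tau)/2$ and take $N=\lceil\tau T/(1-2\delta)\rceil$. By Theorem~\ref{thm:main}, the constraint on $\cB$ eventually holds, and
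\[
\cV\le\frac{(1+\delta+o(1))\ln\kappa}{4\big(1-\tau/(1-2\delta)\big)T}.
\]
Let $\delta\to0$.
\end{proof}

\section{Proof for Section~\ref{sec:mult}: Acceleration under Multiplicative Noise}\label{app:mult}

We keep the notation of Appendix~\ref{app:upper}, and write $V_t(\lambda)$ for $V$. Let
\[
\pi_t=\beta^{(1-\delta)\min\{t,N\}},\qquad D=\frac{22}{(\delta\omega)^3},\qquad\Gamma=\frac{2\tr(\bH)}{\delta\sqrt{\mu L}}.
\]
By Lemma~\ref{lem:var} and \eqref{eq:facts}, for every $t$,
\begin{equation}\label{eq:Gamma}
\sum_{j=1}^dV_t(\lambda_j)\le\frac{\bar\eta\tr(\bH)}{\delta\omega}=\frac{\omega\tr(\bH)}{\delta\mu}\le\Gamma .
\end{equation}

\begin{lemma}[Weighted bounds]\label{lem:weighted}
There is an absolute constant $C_1\ge1$ such that, for $1\le t\le T$ and $\lambda\in[\mu,L]$,
\[
p_t^2\le D\pi_t,\qquad\sum_{k=1}^tz_k^2\,\pi_{t-k}\le C_1\delta^{-3}\,V_t(\lambda)\,\pi_t .
\]
\end{lemma}
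\begin{proof}
Let $n=\min\{t,N\}$. Lemmas~\ref{lem:var} and~\ref{lem:bias}, with $\bar a\le4$, give $p_t^2\le160\,n^2\beta^n/(\delta\omega)$. Also $n^2\beta^{\delta n}\le(ne^{-\delta\omega n})^2\le(e\delta\omega)^{-2}$. The first claim follows because $160/e^2<22$.

For the second claim, let $y_l=\beta^{-l/2}z_{J+1+l}$. This sequence solves \eqref{eq:osc}, and $\sum_l\beta^ly_l^2\le V$. The ratio $\pi_{t-k}/\pi_t$ equals $1$ for $k\le J$, and equals $\beta^{-(1-\delta)(l+1)}$ for $k=J+1+l\le t$. Since $\beta\ge1/9$,
\[
\sum_{k=1}^tz_k^2\,\frac{\pi_{t-k}}{\pi_t}\le V+9\sum_{l\ge0}\beta^{\delta l}y_l^2 .
\]
Let $m=\lceil1/\ln(1/\beta)\rceil$, so that $\beta^m\le e^{-1}\le\beta^{m-1}$. Then $\sum_{l<2m}y_l^2\le\beta^{-(2m-1)}V\le9e^2V$. By Lemma~\ref{lem:osc}, $y_{i+jm}^2\le2(j+1)^2(y_i^2+y_{i+m}^2)$ for $0\le i<m$ and $j\ge0$. Therefore
\[
\sum_{l\ge0}\beta^{\delta l}y_l^2\le18e^2V\sum_{j\ge0}(j+1)^2e^{-\delta j}\le\frac{36e^2V}{(1-e^{-\delta})^3}\le\frac{288e^2V}{\delta^3}.\qedhere
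\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Take $C_0=4C_1$, so that $M\ge2C_1\delta^{-3}\alpha\Gamma$. We prove by induction that
\begin{equation}\label{eq:induct}
R_t\le2D\pi_tR_0+\delta\sigma^2/\alpha\qquad(0\le t\le T).
\end{equation}
This is clear for $t=0$. Suppose that it holds for all $s<t$. By Assumption~\ref{a:mult},
\[
\frac{\EE\,\xi_{s,j}^2}{\lambda_j}\le\frac{(1+\delta)\sigma^2+2\alpha D\pi_sR_0}M\qquad(s<t).
\]
Substitute this into \eqref{eq:decomp}, and use Lemma~\ref{lem:weighted} and \eqref{eq:Gamma}:
\begin{equation}\label{eq:last}
\begin{aligned}
R_t&\le D\pi_tR_0+\frac{2\alpha C_1\delta^{-3}\Gamma}M\,D\pi_tR_0+\frac{(1+\delta)\sigma^2}M\sum_jV_t(\lambda_j)\\
&\le2D\pi_tR_0+\frac{(1+\delta)\sigma^2}M\sum_jV_t(\lambda_j).
\end{aligned}
\end{equation}
By \eqref{eq:Gamma}, the last term is at most $(1+\delta)\delta^3\sigma^2/(2\alpha)\le\delta\sigma^2/\alpha$. This proves \eqref{eq:induct}, and so \eqref{eq:last} holds for all $1\le t\le T$.

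At $t=T$, Lemma~\ref{lem:var} gives $V_T(\lambda_j)\le(1+\delta)\Lambda/(4K)$. Also $2D\le150\,\delta^{-3}\kappa^{3/2}$ by \eqref{eq:facts}, $\pi_T\le e^{-2(1-\delta)\omega N}$ and $R_0=2\Delta$. Dividing \eqref{eq:last} by $2$ completes the proof.
\end{proof}

\end{document}
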